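\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sone}{\mathbb S^1}
\newcommand{\B}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clust}{cluster}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

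\title{An Explicit Smooth Counterexample to Whole-Sequence Convergence of
Variable-Smoothing Full-Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao (arXiv:2608.20859) proved that the primal sequence of the
smoothing-based full-splitting proximal subgradient method (S-FSPS) can have
infinite length and cluster set $\{1\}\times\Sone$, with all cluster points
limiting lifted stationary. That proof interpolates a prescribed orbit by a
$C^{1,1}$ Whitney extension. We give a short elementary proof of both the
rank-one and the full-dimensional versions of the theorem. We write down a
$C^\infty$ function on the plane such that every continuous curve in the open
unit disk along which it decreases to zero accumulates on the whole unit
circle. The polygonal path through the iterates is such a curve, so the orbit
never has to be located. The resulting instances do not depend on the
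smoothing schedule, provided that it starts at or below $1/3$, and the planar
part of the initial point may be any nonzero point of the open disk.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A bounded sequence of iterates may approach the stationary set of a problem
and still keep moving along that set forever. For the smoothing-based
full-splitting proximal subgradient method (S-FSPS), Bo\c{t}, Li, and
Tao~\cite{BLT} proved that some subsequence tends to a limiting lifted
stationary point. Tao~\cite[Theorems~4.1 and~4.3]{Tao} then showed that, under
the same assumptions, the primal sequence can accumulate on an entire circle.
Convergence is restored by additional Kurdyka--\L ojasiewicz and
smoothing-schedule hypotheses~\cite{TaoKL}. The subject of this paper is a
simpler proof of the negative result.

The proof in~\cite{Tao} starts from the orbit. It prescribes a spiral adapted
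to the schedule $\gamma_k=1/(k+K_0)$, assigns a value and a gradient to each of
its points, and recovers the objective from a quantitative $C^{1,1}$ Whitney
extension theorem. Most of the work goes into the compatibility conditions of
that theorem. They require second-difference estimates along the spiral and
separate arguments for spiral--circle pairs, for pairs within a half-turn, and
for pairs farther apart.

An older line of work starts from the function. Curry~\cite{Curry} described
a descent path that follows a spiral valley toward a circle. Palis and
de~Melo~\cite{PdM} and Absil, Mahony, and Andrews~\cite{AMA} gave explicit
smooth functions of this ``Mexican hat'' type with nonconvergent gradient
flows. The closest result for discrete iterations is due to Besan\c{c}on and
Le~\cite[Section~5]{BL}. They use a $C^2$ function given just inside the unit
circle, in polar coordinates, by
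$(1-r)^{a+1}+(1-r)^b(1-\cos(\varphi+\log(1-r)))$, and show that AdaGrad and
constant-stepsize gradient descent fail to converge for suitable initial
points and stepsizes. R\'ios-Zertuche~\cite{RZ} constructed a subgradient
sequence that accumulates on a circle for a nonsmooth function.

Our function is another Mexican hat. Neither its shape nor the fact that
gradient iterates can fail to converge on such a surface is new. The
simplification comes from winding the valley so tightly that, within one turn,
each ridge is everywhere higher than the valley preceding it. A descending
curve therefore cannot approach the circle without going around it. This
argument compares two function values and applies to all continuous curves, so
there is no discretization error to control.

\paragraph{Contributions}
The paper makes two points.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{An elementary proof.}
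We prove Theorems~4.1 and~4.3 of~\cite{Tao} together. The prescribed orbit,
the compatibility estimates, and the extension theorem are replaced by an
explicit formula, the intermediate value theorem, and the standard descent
inequality. The embedding of a planar gradient iteration into S-FSPS is taken
from~\cite{Tao}, and we verify it in full.
\item \textbf{Smooth data and free parameters.}
The same proof gives $h\in C^\infty$ in place of $h\in C^{1,1}$. One instance
serves for all admissible parameters with $\gamma_0\le1/3$ and all initial
points $(1,p^0)$ with $0<\norm{p^0}<1$. It also covers the composite version
of the method.
\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:algorithm} fixes the problem class and the algorithm.
Section~\ref{sec:winding} introduces the planar function and proves the
winding criterion. The counterexamples are obtained in
Section~\ref{sec:construction} and carried over to composite optimization in
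Section~\ref{sec:composite}. Section~\ref{sec:conclusion} concludes.

\section{S-FSPS and Its Standing Assumptions}\label{sec:algorithm}

We write $\B$, $\overline\B$, and $\Sone$ for the open unit disk, the closed
unit disk, and the unit circle in $\R^2$. For a closed convex set $\cS$, the
symbols $\iota_\cS$, $N_\cS=\partial\iota_\cS$, and $\Proj_\cS$ stand for its
indicator function, normal cone, and Euclidean projection. A convex function
$g$ has conjugate $g^*$ and proximal map
$\prox_g(w)=\arg\min_u\{g(u)+\frac12\norm{u-w}^2\}$. A linear operator $A$ has
adjoint $A^*$ and norm $\sigma_A$. The set of cluster points of $\{x^k\}$ is
$\clust(x^k)$.

Given linear operators $A:\R^n\to\R^m$ and $K:\R^n\to\R^d$, consider
\begin{equation}\label{eq:problem}
  \min_{x\in\cS}\ \frac{g(Ax)+h(x)}{f(Kx)}.
\end{equation}
The assumption, the stationarity notion, and the algorithm below are those
of~\cite{BLT}, in the form used in~\cite{Tao}.

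\begin{assumption}\label{ass:standing}
The operators $A$ and $K$ are nonzero, $\cS\subseteq\R^n$ is a nonempty
compact convex set, and $f$ and $g$ are proper lower semicontinuous convex
functions. On an open neighborhood of $\cS$, the function $h$ has an
$L_{\nabla h}$-Lipschitz gradient. In addition:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K(\cS)\subseteq\inte(\dom f)$, and $f\circ K>0$ on $\cS$;
\item $\cS\cap A^{-1}(\dom g)\ne\varnothing$, and $\inf_\cS(g\circ A+h)>0$;
\item $A(\cS)\subseteq\dom(\partial g)$, and
      $\sup_{x\in\cS}\dist(0,\partial g(Ax))<+\infty$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def:stationary}
Under Assumption~\ref{ass:standing}, a point $x\in\cS$ is a \emph{limiting
lifted stationary point} of~\eqref{eq:problem} if
\[
  0\in f(Kx)\bigl(A^*\partial g(Ax)+\nabla h(x)+N_\cS(x)\bigr)
      -\bigl(g(Ax)+h(x)\bigr)K^*\partial f(Kx).
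\]
\end{definition}

For $\gamma>0$, put
$\Psi(x,z;\gamma):=\ip z{Ax}-g^*(z)+h(x)+\iota_\cS(x)-\frac\gamma2\norm z^2$.

\begin{algorithm}[S-FSPS]\label{alg:sfsps}
The admissible parameters are $\chi>1$, $\theta_0>0$, a Lipschitz bound
$L_{\nabla h}>0$ as in Assumption~\ref{ass:standing}, and a positive
nonincreasing sequence $\gamma_k\to0$ with $\sum_k\gamma_k=+\infty$. Set
$\delta_k:=\chi(L_{\nabla h}+\sigma_A^2/\gamma_k)$. Given $x^0\in\cS$ and
$z^0\in\R^m$, for $k\ge0$ pick $y^{k+1}\in\partial f(Kx^k)$ and compute
\begin{align}
 x^{k+1}&:=\Proj_\cS\Bigl(x^k-\frac1{\delta_k}
   \bigl(\nabla h(x^k)+A^*z^k-\theta_kK^*y^{k+1}\bigr)\Bigr),\label{eq:x}\\
 z^{k+1}&:=\prox_{g^*/\gamma_k}\bigl(Ax^{k+1}/\gamma_k\bigr),\label{eq:z}\\
 \theta_{k+1}&:=\Psi(x^{k+1},z^{k+1};\gamma_k)/f(Kx^{k+1}).\label{eq:theta}
\end{align}
\end{algorithm}

\section{Winding Criterion}\label{sec:winding}

For $p\in\B$, let $s=s(p):=1/(1-\norm p^2)$. Define $H:\R^2\to[0,\infty)$ by
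\begin{equation}\label{eq:H}
  H(p):=
  \begin{cases}
    e^{-s}\Bigl(1+\bigl(p_1\cos(5\pi s)+p_2\sin(5\pi s)\bigr)^2\Bigr),
       & p\in\B,\\
    0, & p\notin\B.
  \end{cases}
\end{equation}
In polar coordinates $p=r(\cos\varphi,\sin\varphi)$ with $0<r<1$, this reads
\begin{equation}\label{eq:polar}
  H=e^{-s}(1+r^2\cos^2\omega),\qquad \omega:=5\pi s-\varphi .
\end{equation}
We think of the spirals $\cos\omega=0$ as valleys and of the spirals
$\cos^2\omega=1$ as ridges.

\begin{lemma}\label{lem:H}
The function $H$ is of class $C^\infty$, and all its derivatives vanish
outside $\B$. Its only critical point in $\B$ is the origin, which is a global
maximizer.
\end{lemma}

The proof is a direct differentiation, given in Appendix~\ref{app:H}. The next
lemma is the source of nonconvergence.

\begin{lemma}[Winding criterion]\label{lem:winding}
Let $c:[0,\infty)\to\B$ be continuous, and suppose that $H(c(t))$ is
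nonincreasing and tends to $0$. Then $\norm{c(t)}\to1$, and for every
$q\in\Sone$ there are times $t_j\to\infty$ with $c(t_j)\to q$.
\end{lemma}

\begin{proof}
Write $r(t):=\norm{c(t)}$ and $s(t):=s(c(t))$. Since $H\ge e^{-s}$ on $\B$, we
have $s(t)\to\infty$ and $r(t)\to1$. It therefore suffices to show that $c$
meets the ray $\{\lambda q:\lambda\ge0\}$ at arbitrarily large times.

Suppose that $c$ avoids this ray for $t\ge t_0$, and enlarge $t_0$ so that
$r(t)^2\ge3/4$ for $t\ge t_0$. On $[t_0,\infty)$, the curve has a continuous
polar angle $\varphi(t)$ with values in an interval of length $2\pi$. Hence
$\omega(t)=5\pi s(t)-\varphi(t)$ is continuous and tends to $+\infty$. By the
intermediate value theorem, the curve visits a valley and later the next
ridge: there are an integer $N$ and times $t''>t'\ge t_0$ with
\[
  \omega(t')=N\pi-\frac\pi2,\qquad \omega(t'')=N\pi .
\]
Then
\[
  s(t'')-s(t')=\frac{\pi/2+\varphi(t'')-\varphi(t')}{5\pi}\le\frac12,
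\]
and~\eqref{eq:polar} gives
\[
  \frac{H(c(t''))}{H(c(t'))}
  =e^{-(s(t'')-s(t'))}\bigl(1+r(t'')^2\bigr)
  \ge\frac{7}{4\sqrt e}>1 .
\]
This contradicts the monotonicity of $H\circ c$.
\end{proof}

\section{Counterexamples}\label{sec:construction}

\subsection{Planar Construction}

\begin{proposition}\label{prop:planar}
Let $L>0$ be a Lipschitz constant of $\nabla H$, and let the stepsizes
$\alpha_k>0$ satisfy $\kappa:=\sup_k\alpha_kL<1$ and
$\sum_k\alpha_k=+\infty$. If $0<\norm{p^0}<1$, then the sequence
\begin{equation}\label{eq:gd}
  p^{k+1}:=p^k-\alpha_k\nabla H(p^k)
\end{equation}
stays in $\B$ and satisfies $\clust(p^k)=\Sone$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the polygonal path descends.}
Put $v_k:=\nabla H(p^k)$, and join the iterates by the continuous path
\[
  c(k+\lambda):=p^k-\lambda\alpha_kv_k\qquad(k\ge0,\ 0\le\lambda\le1).
\]
For $t\in[k,k+1]$ we have
$\norm{\nabla H(c(t))-v_k}\le L\alpha_k\norm{v_k}\le\kappa\norm{v_k}$, and so
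\begin{equation}\label{eq:descent}
  \ip{\nabla H(c(t))}{v_k}\ge(1-\kappa)\norm{v_k}^2 .
\end{equation}
Thus, if $v_k\ne0$, the segment $[p^k,p^{k+1}]$ contains no critical point of
$H$; in particular, $v_{k+1}\ne0$. By Lemma~\ref{lem:H}, $v_0\ne0$ and every
point of $\Sone$ is critical. By induction, the path never meets $\Sone$, so
it stays in $\B$. Inequality~\eqref{eq:descent} also says that
\begin{equation}\label{eq:slope}
  (H\circ c)'(t)\le-(1-\kappa)\alpha_k\norm{v_k}^2<0\qquad(k<t<k+1),
\end{equation}
so $H\circ c$ is strictly decreasing.

\medskip\noindent
\textbf{Step 2: the values tend to zero.}
Integrating~\eqref{eq:slope} and using $H\ge0$, we obtain
$\sum_k\alpha_k\norm{v_k}^2<+\infty$. Since $\sum_k\alpha_k=+\infty$, it
follows that $\liminf_k\norm{v_k}=0$. Hence some cluster point
$\bar p\in\overline\B$ of $\{p^k\}$ is critical. It is not the origin, because
$H(\bar p)<H(p^0)\le H(0)$. Therefore $\bar p\in\Sone$, and monotonicity gives
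$H(c(t))\to H(\bar p)=0$.

\medskip\noindent
\textbf{Step 3: the cluster set.}
By Lemma~\ref{lem:winding}, $\norm{p^k}\to1$, and each $q\in\Sone$ is a limit
of points $c(t_j)$ with $t_j\to\infty$. Since
$\norm{p^{k+1}-p^k}^2\le\alpha_k\norm{v_k}^2/L\to0$, we also have
$p^{\lfloor t_j\rfloor}\to q$.
\end{proof}

\subsection{Fractional Construction}

The case $\rho=1$ of the next theorem contains \cite[Theorem~4.1]{Tao}. The
case $\rho=2$, in which $A$ has full row rank, contains
\cite[Theorem~4.3]{Tao}.

\begin{theorem}\label{thm:main}
For each $\rho\in\{1,2\}$, there are an instance of~\eqref{eq:problem}
satisfying Assumption~\ref{ass:standing} and a vector $\bar z\ne0$ with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The matrix $A\in\R^{2\times3}$ has rank $\rho$,
$\inte\cS\ne\varnothing$, $h\in C^\infty(\R^3)$, and none of $f\circ K$,
$g\circ A$, and $g\circ A+h$ is constant on $\cS$.
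\item Run Algorithm~\ref{alg:sfsps} with any admissible parameters such that
$\gamma_0\le1/3$, from $z^0=\bar z$ and any $x^0=(1,p^0)$ with
$0<\norm{p^0}<1$. Then $z^k=\bar z$ for all $k\ge0$, and
\begin{equation}\label{eq:conclusion}
  \clust(x^k)=\{1\}\times\Sone,\qquad
  \sum_{k=0}^\infty\norm{x^{k+1}-x^k}=+\infty .
\end{equation}
\item All points of $\{1\}\times\Sone$ are limiting lifted stationary points.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: problem data.}
Apart from $H$, the ingredients come from~\cite{Tao}. Write
$x=(x_1,p)\in\R\times\R^2$ and $e_1:=(1,0,0)$, and set
\[
  \cS:=[1,2]\times\overline\B,\qquad Kx:=x_1,\qquad f(u):=3-u,\qquad
  g(w):=|w_1|+|w_2|.
\]
For $\rho=1$ and $\rho=2$, respectively, take
\[
  A:=\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix},\quad \bar z:=(1,0),
  \qquad\text{and}\qquad
  A:=\frac13\begin{pmatrix}2&1&0\\2&0&1\end{pmatrix},\quad \bar z:=(1,1).
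\]
In both cases, let
\[
  h(x):=1+H(p)-\ip{\bar z}{Ax}.
\]
On $\cS$ we have $(Ax)_i\ge1/3$ when $\bar z_i=1$, and $(Ax)_i=0$ when
$\bar z_i=0$. Also, $g^*=\iota_{[-1,1]^2}$, so $\prox_{g^*/\gamma}$ is the
projection onto $[-1,1]^2$. Consequently, for $x\in\cS$ and $0<\gamma\le1/3$,
\begin{gather}
  g(Ax)=\ip{\bar z}{Ax},\qquad \bar z\in\partial g(Ax),\qquad
  \prox_{g^*/\gamma}(Ax/\gamma)=\bar z,\label{eq:dual}\\
  g(Ax)+h(x)=1+H(p),\qquad
  \nabla h(x)+A^*\bar z=(0,\nabla H(p)).\label{eq:reduction}
\end{gather}
The convex functions $f$ and $g$ are finite everywhere. On $\cS$, the
numerator and the denominator are at least $1$, and
$\dist(0,\partial g(Ax))\le\norm{\bar z}$. The gradient of $h$ is Lipschitz
because $H$ is smooth with compact support. Thus
Assumption~\ref{ass:standing} holds. Both $f\circ K$ and $g\circ A$ vary with
$x_1$, and $H$ is not constant on $\overline\B$, which proves~(i).

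\medskip\noindent
\textbf{Step 2: the iterates.}
We have $\norm{\nabla^2H}\le L_{\nabla h}$ on $\B$ by~\eqref{eq:reduction},
and $\nabla^2H=0$ elsewhere, so $L_{\nabla h}$ is a Lipschitz constant of
$\nabla H$. The stepsizes $\alpha_k:=1/\delta_k$ satisfy
\[
  \alpha_kL_{\nabla h}\le\frac1\chi<1,\qquad
  \alpha_k\ge\frac{\gamma_k}{\chi(L_{\nabla h}\gamma_0+\sigma_A^2)} .
\]
Hence Proposition~\ref{prop:planar} applies to the sequence $\{p^k\}$ defined
by~\eqref{eq:gd}.

We claim that $x^k=(1,p^k)$, $z^k=\bar z$, and $\theta_k>0$ for all $k$. This
holds for $k=0$. If it holds for $k$, then $K^*y^{k+1}=-e_1$,
\eqref{eq:reduction}, and $p^{k+1}\in\B$ give
\[
  x^{k+1}=\Proj_\cS\bigl(1-\alpha_k\theta_k,\ p^{k+1}\bigr)=(1,p^{k+1}).
\]
Next, $z^{k+1}=\bar z$ by~\eqref{eq:dual}, and
\[
  \theta_{k+1}
  =\frac12\Bigl(1+H(p^{k+1})-\frac{\gamma_k}2\norm{\bar z}^2\Bigr)
  \ge\frac13 .
\]
The claim follows, and Proposition~\ref{prop:planar} yields
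$\clust(x^k)=\{1\}\times\Sone$. A sequence of finite length converges, so
$\{x^k\}$ has infinite length. This proves~(ii).

\medskip\noindent
\textbf{Step 3: stationarity.}
Let $\bar x=(1,q)$ with $q\in\Sone$. Since $H(q)=0$ and $\nabla H(q)=0$,
\eqref{eq:reduction} gives $g(A\bar x)+h(\bar x)=1$ and
$A^*\bar z+\nabla h(\bar x)=0$. Moreover, $f(K\bar x)=2$ and
$K^*\partial f(K\bar x)=\{-e_1\}$. Selecting $\bar z\in\partial g(A\bar x)$
and $-\frac12e_1\in N_\cS(\bar x)$, we see that the set in
Definition~\ref{def:stationary} contains $2(-\frac12e_1)+e_1=0$. This
proves~(iii).
\end{proof}

\begin{remark}\label{rem:parameters}
The theorem covers the square-summable schedule $\gamma_k=1/(k+K_0)$
of~\cite{Tao} for every $K_0\ge3$. To recover also the values
$L_{\nabla h}=1$ and $\delta_k=2(k+K_0+1)$ used there, take $\chi=2$, note
that $\sigma_A=1$, and replace $H$ by $\varepsilon H$ with $\varepsilon>0$ so
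small that $\varepsilon\nabla H$ is $1$-Lipschitz. The proof is unchanged,
with Proposition~\ref{prop:planar} applied to $L=1/\varepsilon$ and the
stepsizes $\varepsilon/\delta_k$.
\end{remark}

\section{Composite Optimization Specialization}\label{sec:composite}

For the problem $\min_{x\in\cS}\,g(Ax)+h(x)$, the method studied
in~\cite[Section~5]{Tao} keeps the dual update~\eqref{eq:z} and
replaces~\eqref{eq:x} by
\begin{equation}\label{eq:composite}
  x^{k+1}:=\Proj_\cS\Bigl(x^k-\frac1{\delta_k}
     \bigl(\nabla h(x^k)+A^*z^k\bigr)\Bigr).
\end{equation}
Our instances also have the properties stated in~\cite[Corollary~5.2]{Tao}.

\begin{corollary}\label{cor:composite}
With the data, parameters, and initial points of Theorem~\ref{thm:main}, the
sequence generated by~\eqref{eq:composite} and~\eqref{eq:z}
satisfies~\eqref{eq:conclusion}. Each of its primal cluster points $\bar x$
satisfies $0\in\nabla h(\bar x)+A^*\partial g(A\bar x)+N_\cS(\bar x)$.
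\end{corollary}

\begin{proof}
Let $\{p^k\}$ be as in Step~2 of the proof of Theorem~\ref{thm:main}.
By~\eqref{eq:dual}, \eqref{eq:reduction}, and induction, $z^k=\bar z$ and
$x^{k+1}=\Proj_\cS(1,p^{k+1})=(1,p^{k+1})$. The primal sequence is therefore
the same as in the theorem. At each cluster point,
$\nabla h(\bar x)+A^*\bar z=0$ and $\bar z\in\partial g(A\bar x)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The failure of whole-sequence convergence for S-FSPS can be read off from the
values of the function~\eqref{eq:H}. No continuous curve in the open disk can
descend to level zero while eventually avoiding a ray. Because the stepsizes
are short, the polygonal path of the iterates descends and stays in the disk.
Because they are nonsummable, it descends to level zero. The rate at which the
smoothing parameters vanish plays no role.

\appendix
\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

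\begin{proof}
Since $\partial s/\partial p_i=2p_is^2$, each partial derivative of $H$ on
$\B$, of any order, equals $e^{-s}$ times a polynomial in $p_1$, $p_2$, $s$,
$\cos(5\pi s)$, and $\sin(5\pi s)$. Such an expression is $o(1-\norm p)$ as
$\norm p\uparrow1$, so its extension by zero is differentiable, with zero
derivative outside $\B$. By induction on the order, $H\in C^\infty(\R^2)$ and
all its derivatives vanish outside $\B$.

Let $0<r<1$. By~\eqref{eq:polar}, $\partial_\varphi H=e^{-s}r^2\sin2\omega$.
If this vanishes, then $\sin2\omega=0$, and $ds/dr=2rs^2$ gives
\[
  \partial_rH=2re^{-s}\bigl(\cos^2\omega-s^2(1+r^2\cos^2\omega)\bigr)<0,
\]
because $s>1$. Hence $H$ has no critical point in $\B\setminus\{0\}$. Finally,
$H$ is positive on $\B$ and zero elsewhere, so it attains its maximum at a
critical point in $\B$, which must be the origin.
\end{proof}

\end{document}
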